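# A SHORT CONVERGENCE PROOF FOR THE TONG–ZHOU TRUST-REGION ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the global convergence theorem of Tong and Zhou for their trust-region algorithm for inequality constrained optimization. The algorithm and the assumptions (linearly independent constraint gradients and uniform boundedness conditions) are unchanged. One invariant gives termination of the inner loop, a bound on the penalty parameter and a uniform decrease of the merit function. It also shows that the KKT residual falls to $\varepsilon$ within $O(\varepsilon^{-4})$ outer iterations. As a supplement, we show that their local assumptions give convergence of order $3/2$, but not the stated order $2$. Quadratic convergence holds under a stronger condition on the step-back parameter.

*Key words:* Inequality constraints; Trust-region method; Penalty parameter; Global convergence; Rate of convergence.

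## 1. Introduction

Consider the problem

$$\min f(x)\quad \text{s.t.}\quad H(x)=(h_1(x),\dots,h_m(x))^T\le 0, \tag{1.1}$$

with $f,h_i\in C^2(R^n)$ and $m\le n$. Tong and Zhou [11] (see also [10]) solve it by a trust-region method that combines slack variables, the scaling of Coleman and Li [2], and an augmented Lagrangian merit function. Their main result [11, Theorems 6.1 and 6.2] says that, under AS.1–AS.5 below, the method is well defined and its KKT residual has lower limit zero.

The proof in [11] is the most direct one we know of. It follows the theory of El-Alem [6], Dennis, El-Alem and Maciel [4], and Dennis, Heinkenschloss and Vicente [5]. The paper [8] develops a related theory for nonmonotone penalty parameters. The hard part is to show that, while the residual stays away from zero, the penalty parameter is bounded above and the radius is bounded below. For this, [11] refers to Lemmas 7.11, 7.12 and 8.2 of [4], which rest on a further study of the trials at which the penalty parameter grows. Two more arguments by contradiction in [11] treat the inner loop and the passage between two discontinuous scaling matrices.

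We replace this chain by one lemma about a single iteration. Fix a small $r>0$, and suppose that the penalty parameter is at most $M/r^2$ for a suitable constant $M$. If the infeasibility is at least $r^2$, the radius cannot drop below a multiple of $r^2$, and the update formula preserves the bound $M/r^2$. If the infeasibility is less than $r^2$ and the point is not nearly stationary, the radius cannot drop below $r$, and the penalty parameter does not change. In both cases a step is accepted with a definite decrease, and summation finishes the proof. The two scaling matrices are compared by one Lipschitz inequality. The global proof uses no subsequences and quotes no lemma from elsewhere.

Several ingredients are known. The estimates of Lemma 5.1 are of the standard type in [4], [5], and we prove them in full. The distinction between nearly feasible points and other points is also used there, with a threshold that moves with the trial radius. The observation that a radius reset at each iteration cannot skip a range of acceptable values is used in [7] and [8]. The merit function is divided by the penalty parameter in [1] and [9], and continuity of the scaled gradient is exploited in [12]. Our contribution is the invariant of Lemma 5.2, with its fixed threshold.

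The paper [11] also states a local quadratic convergence result, its Theorem 7.1. That statement is false as printed. We prove a corrected version, which the global proof does not need.

Sections 2–4 recall the optimality conditions, the trial steps and the algorithm. Section 5 contains the whole proof of the main theorem. Section 6 gives the local result, and Section 7 the counterexample.

All norms are Euclidean. A subscript $k$ denotes evaluation at the $k$th iterate, and we omit it when $k$ is fixed.

## 2. Optimality conditions

With slacks $s\ge0$ and $u=(x,s)$, the constraints become $C(u):=H(x)+s=0$. Put

$$l(u,\lambda)=f(x)+\lambda^TC(u),\qquad A=(\nabla h_1,\dots,\nabla h_m),\qquad J=(A^T,I_m),\qquad \nabla F=\binom{\nabla f}{0}.$$

Let $A$ have rank $m$, and let $A=YR$ be a QR factorization with $(Y,Z)$ orthogonal. Define

$$\lambda(x)=-R^{-1}Y^T\nabla f,\qquad W=\begin{pmatrix}-YR^{-T}&Z\\ I_m&0\end{pmatrix},\qquad g=W^T\nabla F=\binom{\lambda}{Z^T\nabla f}.$$

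The columns of $W$ form a basis of the null space of $J$, and $\nabla f+A\lambda=ZZ^T\nabla f$.

For $y\in R^n$, let $D(s,y)$ be the diagonal matrix whose $i$th entry is $\sqrt{s_i}$ if $i\le m$ and $y_i\ge0$, and is $1$ otherwise. The $i$th component of $D(s,y)y$ is a continuous piecewise linear function of $y_i$, with slopes $1$ or $\sqrt{s_i}$. Hence

$$\|D(s,y)y-D(s,y')y'\|\le\max\{1,\sqrt{s_1},\dots,\sqrt{s_m}\}\,\|y-y'\|. \tag{2.1}$$

Write $D_k=D(s_k,g_k)$ and

$$c_k=\|C_k\|,\qquad \chi_k=\|D_kg_k\|=\|D_kW_k^T\nabla F_k\|.$$

The equation $\chi=0$ means that $\nabla f+A\lambda=0$, $\lambda\ge0$ and $s_i\lambda_i=0$ for all $i$. So $c+\chi$ vanishes exactly at KKT points. We also need the $n\times n$ matrix

$$E=\mathrm{diag}(\max\{\lambda_1,0\},\dots,\max\{\lambda_m,0\},0,\dots,0).$$

## 3. Trial steps

Fix $u_k$ with $s_k>0$, a symmetric matrix $B_k$ and a radius $\Delta>0$. A trial step has the form $d=d^n+Wd^t$. The parameters $\tau,\sigma,\beta\in(0,1)$ and $\kappa_1,\kappa_2,\kappa_3>0$ are fixed.

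### 3.1. The quasi-normal component

The vector $d^n$ has zero slack part and satisfies

$$\|d^n\|\le\min\{\tau\Delta,\kappa_1c\},\qquad V:=c^2-\|C+Jd^n\|^2\ge\kappa_2c\min\{\kappa_3c,\tau\Delta\}. \tag{3.1}$$

Since $Jd=Jd^n$, we have $\|C+Jd\|\le c$.

### 3.2. The tangential component

Let $q(d)=l_k+\nabla_ul_k^Td+\frac12d^TBd$, and set

$$\bar g=g+W^TBd^n,\qquad \bar D=D(s,\bar g),\qquad G=W^TBW+E\bar D^{-2}.$$

The tangential model is

$$\psi(y)=q(d^n+Wy)+\tfrac12y^TE\bar D^{-2}y=\psi(0)+\bar g^Ty+\tfrac12y^TGy.$$

Given $\sigma_k\in[\sigma,1]$, call $y\in R^n$ *admissible* if $\|\bar D^{-1}y\|\le\Delta$ and $y_i\ge-\sigma_ks_i$ for $i\le m$. The vector $d^t$ must be admissible, keep the slacks positive, and satisfy

$$\psi(0)-\psi(d^t)\ge\beta[\psi(0)-\psi(y)]\quad\text{for all admissible } y\in\mathrm{span}\{\bar D^2\bar g\}. \tag{3.2}$$

We measure the step by

$$\delta=\max\{\|d^n\|,\|\bar D^{-1}d^t\|\}\le\Delta.$$

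### 3.3. The multiplier and the merit function

The merit function is $\Phi(u;\rho)=l(u,\lambda(x))+\rho\|C(u)\|^2$. Let $\lambda^+$ be the value of $\lambda(\cdot)$ at the trial point, and put

$$L=q(0)-q(d)-(\lambda^+-\lambda_k)^T(C+Jd).$$

The actual and predicted reductions are

$$\mathrm{ared}=\Phi(u_k;\rho)-\Phi(u_k+d;\rho),\qquad \mathrm{pred}=L+\rho V.$$

## 4. Statement of algorithm

In this notation, Algorithm 5.1 of [11] reads as follows.

**Algorithm 4.1.**

*Step 0.* Choose $u_0$ with $s_0>0$, a symmetric $B_0$, $\Delta_0>0$, $\Delta_{\max}\ge\Delta_{\min}>0$, $a,\eta\in(0,1)$, $\rho_{-1}\ge1$, $\bar\rho>0$ and $\varepsilon\ge0$. Let $k=0$.

*Step 1.* Stop if $c_k+\chi_k\le\varepsilon$. Otherwise let $\Delta=\Delta_k$.

*Step 2.* Compute a trial step $d$ as in Section 3.

*Step 3.* If $L+\frac12\rho_{k-1}V\ge0$, let $\rho=\rho_{k-1}$. Otherwise let $\rho=-2L/V+\bar\rho$.

*Step 4.* If $\mathrm{ared}/\mathrm{pred}<\eta$, reject the trial, replace $\Delta$ by $a\delta$, and return to Step 2.

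*Step 5.* Let $u_{k+1}=u_k+d$ and $\rho_k=\rho$. Choose a symmetric $B_{k+1}$ and $\Delta_{k+1}\in[\max\{\Delta_{\min},\Delta\},\Delta_{\max}]$. Increase $k$ by one and return to Step 1.

We call Steps 2–4 the inner loop. For the analysis we enlarge $[\Delta_{\min},\Delta_{\max}]$, if necessary, so that it contains $\Delta_0$. Every inner loop then starts with a radius in this interval.

## 5. Global convergence

### 5.1. Assumptions

The following hypotheses are those of [11], and they hold from here on.

**AS.1** The $x$-parts of all iterates and trial points lie in an open convex set $\Omega_x$.

**AS.2** The functions $f$ and $h_i$ are of class $C^2$ on $\Omega_x$.

**AS.3** The matrix $A(x)$ has rank $m$ throughout $\Omega_x$.

**AS.4** The functions $f,\nabla f,\nabla^2f,h_i,\nabla^2h_i,R,R^{-1}$ are bounded on $\Omega_x$.

**AS.5** The sequences $\{B_k\}$ and $\{s_k\}$ are bounded.

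Consequently $W,\lambda_k,\lambda^+,l_k,\nabla_ul_k,\bar g,\bar D,E,c$ and $\delta$ are bounded over all trials. In this section all constants, including those in $O(\cdot)$, depend only on the assumed bounds and on the parameters of the algorithm other than $\varepsilon$.

### 5.2. Intermediate results

**Lemma 5.1.** *There are constants $0<\kappa\le1\le K$ such that, for every trial and every $\rho\ge1$,*

$$V\ge\kappa c\min\{c,\Delta\},\qquad L\ge\kappa\chi\min\{\chi,\Delta\}-Kc, \tag{5.1}$$

$$|\mathrm{ared}-\mathrm{pred}|\le K\delta^2\min\{\rho,\ 1+\rho c+\rho\delta^2\}. \tag{5.2}$$

*Proof.* The bound on $V$ follows from (3.1).

The matrix $\bar DG\bar D=\bar DW^TBW\bar D+E$ is bounded. So there is a constant $t_0>0$ with $t_0\|\bar DG\bar D\|\le1$ and $t_0\|\bar g\|\le\sigma$. Let $p=\bar D\bar g$ and $t=\min\{t_0,\Delta/\|p\|\}$, with $t=t_0$ if $p=0$. Then $y=-t\bar Dp$ is admissible, because for $i\le m$ either $y_i>0$ or $y_i=-ts_i\bar g_i\ge-\sigma s_i$. Moreover,

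$$\psi(0)-\psi(y)=t\|p\|^2-\tfrac12t^2p^T\bar DG\bar Dp\ge\tfrac12t\|p\|^2 .$$

Since $E$ is positive semidefinite, (3.2) gives

$$q(d^n)-q(d)\ge\psi(0)-\psi(d^t)\ge\tfrac\beta2\min\{t_0,1\}\,\|p\|\min\{\|p\|,\Delta\}.$$

By (2.1) and (3.1), $\|p\|=\chi+O(c)$. The function $v\mapsto v\min\{v,\Delta\}$ is $2\Delta_{\max}$-Lipschitz on $[0,\infty)$, so replacing $\|p\|$ by $\chi$ costs $O(c)$. The remaining terms of $L$, namely $q(0)-q(d^n)$ and $-(\lambda^+-\lambda_k)^T(C+Jd)$, are also $O(c)$. This proves (5.1).

Put $\zeta=C(u_k+d)-C-Jd$. The definitions give

$$\mathrm{pred}-\mathrm{ared}=[l(u_k+d,\lambda_k)-q(d)]+(\lambda^+-\lambda_k)^T\zeta+\rho\,[2(C+Jd)^T\zeta+\|\zeta\|^2]. \tag{5.3}$$

Since $d=O(\delta)$, Taylor's theorem shows that $\zeta$ and the first bracket are $O(\delta^2)$. Thus (5.3) is $O(\delta^2(1+\rho c+\rho\delta^2))$. It is also $O(\rho\delta^2)$, because $c$ and $\delta$ are bounded. □

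By (5.1), $V=0$ forces $c=0$, and then $L>0$ unless the algorithm has stopped. So Step 3 never divides by zero, and $\mathrm{pred}>0$ in Step 4. Step 3 also ensures

$$\rho\ge\rho_{k-1}\ge1,\qquad \mathrm{pred}\ge\max\{L,\tfrac12\rho V\}. \tag{5.4}$$

Now define the constants

$$\theta=\frac{(1-\eta)\kappa a^2}{2K},\qquad \gamma=\frac{\kappa\theta}2,\qquad M=\frac K\gamma+\bar\rho+\rho_{-1},$$

$$M_1=\frac K{a^2}\Big(1+M+\frac M{a^2}\Big),\qquad M_2=\frac1\kappa\Big(K+\frac{M_1}{1-\eta}\Big).$$

Note that $\theta,\gamma<1$, $M_1\ge M$ and $M_2\ge1$.

**Lemma 5.2.** *Let $0<r\le\min\{1,\Delta_{\min}\}$. Suppose that iteration $k$ enters the inner loop with $\rho_{k-1}\le M/r^2$, and that $c_k\ge r^2$ or $\chi_k\ge M_2r$. Then the loop ends, and the accepted trial satisfies*

$$\rho\le M/r^2,\qquad \mathrm{pred}\ge\gamma\rho r^4. \tag{5.5}$$

*Proof.* It suffices to find $b\in(0,\Delta_{\min}]$ with the following property:

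> Every trial with $\Delta\ge b$ satisfies (5.5), and it is accepted if also $\delta\le b/a$.

Indeed, the first radius is at least $b$. If a trial with $\Delta\ge b$ is rejected, the next radius $a\delta$ lies in $(b,a\Delta]$. The radii thus decrease geometrically without falling below $b$, so the loop ends at a trial with $\Delta\ge b$.

*Case (i): $c\ge r^2$.* Take $b=\theta r^2$ and let $\Delta\ge b$. By (5.1), $V\ge2\gamma cr^2$, so (5.4) gives $\mathrm{pred}\ge\gamma\rho r^4$. Since $-L\le Kc$, either $\rho=\rho_{k-1}$ or $\rho\le K/(\gamma r^2)+\bar\rho$. In both cases $\rho\le M/r^2$. If $\delta\le b/a$, the first bound in (5.2) gives

$$|\mathrm{ared}-\mathrm{pred}|\le K\rho\theta^2r^4/a^2=(1-\eta)\gamma\rho r^4\le(1-\eta)\,\mathrm{pred},$$

and the trial is accepted.

*Case (ii): $c<r^2$ and $\chi\ge M_2r$.* Take $b=r$ and let $\Delta\ge b$. By (5.1),

$$\mathrm{pred}\ge L\ge(\kappa M_2-K)r^2=M_1r^2/(1-\eta)>0.$$

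Hence $\rho=\rho_{k-1}\le M/r^2$ and $\mathrm{pred}\ge Mr^2\ge\rho r^4$. If $\delta\le r/a$, then $\rho c\le M$ and $\rho\delta^2\le M/a^2$. The second bound in (5.2) now gives

$$|\mathrm{ared}-\mathrm{pred}|\le M_1r^2\le(1-\eta)\,\mathrm{pred},$$

and the trial is accepted. □

### 5.3. Global convergence

**Theorem 5.1.** *Under AS.1–AS.5, every inner loop of Algorithm 4.1 is finite. If $\varepsilon>0$, the algorithm stops after $O(1+\varepsilon^{-4})$ outer iterations. If $\varepsilon=0$, it either stops at a KKT point or generates a sequence with*

$$\liminf_{k\to\infty}\big[\|D_kW_k^T\nabla F_k\|+\|C_k\|\big]=0. \tag{5.6}$$

*Proof.* An inner loop is entered only when $c_k+\chi_k>0$. Lemma 5.2 then applies for all sufficiently small $r$, so the loop is finite.

Let $\omega>0$, and suppose that iterations $k=0,\dots,j-1$ are carried out with $c_k+\chi_k>\omega$. Take

$$r=\min\{1,\ \Delta_{\min},\ \omega/(1+M_2)\}.$$

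Then $r^2+M_2r\le\omega$, so $c_k\ge r^2$ or $\chi_k\ge M_2r$ for each $k<j$. Since $\rho_{-1}\le M/r^2$, Lemma 5.2 and induction give (5.5) at all these iterations.

Let $l_{\rm low}$ be a constant lower bound for $l_k$, and put

$$\Psi_k=(l_k-l_{\rm low})/\rho_{k-1}+c_k^2\ge0.$$

Since $\rho_k\ge\rho_{k-1}$, we have

$$\Psi_k-\Psi_{k+1}\ge\mathrm{ared}_k/\rho_k\ge\eta\gamma r^4\qquad(k<j).$$

Summation gives $j\le\Psi_0/(\eta\gamma r^4)=O(1+\omega^{-4})$.

For $\varepsilon>0$, take $\omega=\varepsilon$. If $\varepsilon=0$ and the algorithm does not stop, the numbers $c_k+\chi_k$ are all positive, and their infimum is zero because $\omega$ is arbitrary. This implies (5.6). □

**Remark 5.1.** The identity

$$\chi^2=\|\nabla f+A\lambda\|^2+\sum_{i=1}^m\big(\min\{\lambda_i,0\}^2+s_i\max\{\lambda_i,0\}^2\big)$$

shows that $\chi$ is continuous wherever $A$ has rank $m$. By AS.4 this includes the closure of $\Omega_x$. So if the sequence in (5.6) is bounded, one of its accumulation points is a KKT point.

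## 6. Local analysis

We now add the local assumptions of [11].

**CS.1** The Hessians of $f$ and $h_i$ are Lipschitz on $\Omega_x$, and $B_k=\nabla_u^2l(u_k,\lambda_k)$.

**CS.2** We have $d^n=(-\alpha YR^{-T}C,\,0)$, where $\alpha$ is the largest number in $(0,1]$ for which $\|d^n\|\le\tau\Delta$.

**CS.3** If $Gy=-\bar g$ has a solution $y^N$ with $\|\bar D^{-1}y^N\|\le\Delta$, then $d^t=\tau^Ny^N$, where

$$\tau^N=\sigma_k\min\big(\{1\}\cup\{-s_i/y_i^N:\ i\le m,\ y_i^N<0\}\big).$$

**CS.4** The iterates converge to a KKT point $u^*$ with multiplier $\lambda^*$, and $\lambda_i^*>0$ for all $i\in\mathcal A:=\{i\le m:s_i^*=0\}$. The matrix $\nabla_u^2l(u^*,\lambda^*)$ is positive definite on $\{z:J(u^*)z=0,\ z_{n+i}=0\text{ for }i\in\mathcal A\}$. Finally, $1-\sigma_k=O(\|\bar D_k\bar g_k\|)$.

Write $e=e_k=\|u_k-u^*\|$. Constants may now depend on these assumptions as well. The notation $i\notin\mathcal A$ refers to indices in $\{1,\dots,n\}$.

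**Lemma 6.1.** *Under AS.1–AS.5 and CS.1–CS.4, there are $\mu,\Gamma>0$ such that, uniformly for large $k$, $y\in R^n$ and $z\in R^{n+m}$,*

$$y^TW^TBWy\ge\mu\|y\|^2-\Gamma\sum_{i\in\mathcal A}y_i^2, \tag{6.1}$$

$$\|z\|=O\Big(\|Jz\|+\sum_{i\in\mathcal A}|z_{n+i}|+\sum_{i\notin\mathcal A}|(W^TBz)_i|\Big). \tag{6.2}$$

*Proof.* We use the following classical fact [3]: if a symmetric matrix $S$ is positive definite on the null space of a matrix $P$, then $S+\Gamma P^TP$ is positive definite for large $\Gamma$. With CS.4 and continuity it gives, for large $k$,

$$z^TBz\ge\mu\|z\|^2-\Gamma\Big(\|Jz\|^2+\sum_{i\in\mathcal A}z_{n+i}^2\Big).$$

For $z=Wy$ we have $Jz=0$, $z_{n+i}=y_i$ and $\|z\|\ge\|y\|$. This proves (6.1).

Now let $z$ be arbitrary, and let $\xi$ be the sum in (6.2). The vector $z-(YR^{-T}Jz,0)$ lies in the null space of $J$. So it equals $W\tilde w$ for some $\tilde w$, and $\tilde w_i=z_{n+i}$ for $i\le m$. Obtain $w$ from $\tilde w$ by setting the components in $\mathcal A$ to zero. Then $z=Ww+O(\xi)$, and (6.1) gives

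$$\mu\|w\|^2\le w^TW^TBz+O(\xi\|w\|)=O(\xi\|w\|).$$

Hence $w$ and $z$ are $O(\xi)$. □

**Theorem 6.1.** *Under AS.1–AS.5 and CS.1–CS.4, the first trial is accepted for all large $k$, and*

$$e_{k+1}=O\big(e_k^2+(1-\sigma_k)e_k\big)=O(e_k^{3/2}). \tag{6.3}$$

*The convergence is quadratic if in addition $1-\sigma_k=O(e_k)$. This holds, for example, if $1-\sigma_k=O(\|\bar D_k\bar g_k\|^2)$.*

*Proof.* The function $\lambda(x)=-(A^TA)^{-1}A^T\nabla f$ has a bounded derivative on $\Omega_x$, so it is Lipschitz.

*(a) The penalty parameter.* Consider any trial. By CS.2 and $\nabla_xl_k=ZZ^T\nabla f$,

$$\nabla_ul_k^Td^n=0,\qquad C+Jd=(1-\alpha)C,\qquad V\ge\alpha c^2.$$

Thus $q(0)-q(d^n)=O(\alpha^2c^2)=O(V)$. The multiplier term in $L$ vanishes if $\alpha=1$. Otherwise $\tau\Delta=\|d^n\|=O(\alpha c)$, and that term is $O(c\Delta)=O(V)$. Therefore

$$L\ge\psi(0)-\psi(d^t)-O(V)\ge-O(V). \tag{6.4}$$

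By Step 3, $\rho$ is bounded over all trials.

*(b) Acceptance.* Consider the first trial of iteration $k$, with $k$ large. Since $\Delta\ge\Delta_{\min}$ and $c=O(e)$, we have $\alpha=1$ and $V=c^2$. Taylor's theorem gives

$$\nabla_ul(u_k,\lambda^*)=(0,\lambda^*)+B(u_k-u^*)+O(e^2).$$

Multiplying by $W^T$ and writing $g^*=(\lambda^*,0)\in R^n$, we obtain

$$g=g^*+W^TB(u_k-u^*)+O(e^2). \tag{6.5}$$

In particular $\bar g=g^*+O(e)$, which has the following consequences.

- For $i\in\mathcal A$, both $\bar g_i$ and $E_{ii}$ equal $\lambda_i^*+O(e)$, and $\bar D_{ii}^2=s_i=O(e)$.
- For $i\notin\mathcal A$, both $\bar g_i$ and $E_{ii}$ are $O(e)$, and $\bar D_{ii}$ is bounded away from zero.

So $\|\bar D\bar g\|=O(\sqrt e)$. Also, by (6.1), there is a constant $\mu'>0$ with

$$y^TGy\ge\mu\|y\|^2+\sum_{i\in\mathcal A}(E_{ii}-\Gamma s_i)\frac{y_i^2}{s_i}\ge\mu'\|\bar D^{-1}y\|^2\qquad(y\in R^n).$$

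Hence $y^N$ exists and $\|\bar D^{-1}y^N\|\le\|\bar D\bar g\|/\mu'\to0$. Thus CS.3 applies and $\delta\to0$. Since $0<\tau^N\le1$,

$$\psi(0)-\psi(d^t)=\Big(\frac1{\tau^N}-\frac12\Big)(d^t)^TGd^t\ge\frac{\mu'}2\|\bar D^{-1}d^t\|^2.$$

Together with (6.4), (5.4) and $\|d^n\|^2=O(V)$, this gives $\delta^2=O(\mathrm{pred})$. On the other hand, (5.3), CS.1 and part (a) give

$$|\mathrm{ared}-\mathrm{pred}|=O(\delta^3+c\delta^2)=o(\delta^2).$$

So the trial is accepted for large $k$.

*(c) The rate.* Put $y=y^N$, which is bounded by (b). The rows of $Gy=-\bar g$ show that $y_i=O(e)$ for $i\in\mathcal A$ and $(W^TBWy)_i=O(e)$ for $i\notin\mathcal A$. Applying (6.2) to $Wy$ gives $y=O(e)$.

Let $z=u_k+d^n+Wy-u^*$. Then $z=O(e)$ and $Jz=J(u_k-u^*)-C=O(e^2)$. By (6.5), the equation $Gy=-\bar g$ becomes

$$g^*+W^TBz+E\bar D^{-2}y=O(e^2).$$

For $i\notin\mathcal A$ this gives $(W^TBz)_i=O(e^2)$. For $i\in\mathcal A$ it gives $y_i/s_i=-1+O(e)$, and so $z_{n+i}=s_i+y_i=O(e^2)$. By (6.2), $z=O(e^2)$.

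The slacks with $i\notin\mathcal A$ satisfy $s_i>|y_i|$ for large $k$. Hence $\tau^N=\sigma_k+O(e)$, and

$$u_{k+1}-u^*=z-(1-\tau^N)Wy=O\big(e^2+(1-\sigma_k)e\big).$$

The remaining assertions follow from CS.4 and $\|\bar D\bar g\|=O(\sqrt e)$. □

**Remark 6.1.** The step in (b) attains the fraction $2\tau^N-(\tau^N)^2\to1$ of the largest possible decrease of $\psi$. So for large $k$ it satisfies (3.2) automatically.

## 7. Example

Theorem 7.1 of [11] asserts quadratic convergence under AS.1–AS.5 and CS.1–CS.4 alone. The following example shows that the order $3/2$ in (6.3) cannot be improved under these assumptions. Consider

$$\min\ -x_1+\tfrac12x_2^2\quad\text{s.t.}\quad x_1\le0,$$

with $\Omega_x=(-1,1)^2$. The solution $u^*=0$ has $\lambda^*=1$ and satisfies the second-order condition in CS.4. Use the exact Hessian, and take

$$u_0=(-\tfrac1{16},0,\tfrac1{16}),\quad \Delta_0=\Delta_{\min}=\Delta_{\max}=1,\quad \varepsilon=0,\quad \sigma=\tfrac12,\quad \sigma_k=1-\sqrt{s_k}.$$

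Suppose that $u_k=(-s_k,0,s_k)$ with $0<s_k\le\frac1{16}$. Then $C=0$, $d^n=0$, and

$$\bar g=(1,0)^T,\quad \bar D=\mathrm{diag}(\sqrt{s_k},1),\quad G=\mathrm{diag}(1/s_k,1),\quad y^N=(-s_k,0)^T.$$

Thus $1-\sigma_k=\|\bar D\bar g\|$, and CS.3 gives $d^t=(-\sigma_ks_k,0)^T$. This vector minimizes $\psi$ among all admissible vectors, so (3.2) holds. The step is accepted, because $\mathrm{ared}=\mathrm{pred}=\sigma_ks_k$. Hence $u_{k+1}$ has the same form as $u_k$, with

$$s_{k+1}=s_k^{3/2}.$$

All the global and local assumptions hold. But $e_k=\sqrt2\,s_k$, so $e_{k+1}/e_k^2\to\infty$. The estimate that fails in [11] is $|\tau_k^N-1|=O(e_k)$, in its Lemma 7.5. The global theorem is not affected.
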